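# Multiobjective optimization: Sobolev regularity and almost everywhere uniqueness of inertial trajectories for $C^{2,1}$ objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniqueness problem left open by Attouch and Garrigos for their inertial multi-objective gradient system. We work in $\mathbb R^n$, with objectives whose Hessians are locally Lipschitz. The steepest descent field driving the system is in general only $\frac12$-Hölder continuous. We prove, without any convexity or rank assumption, that it belongs to $H^1_{\rm loc}$ and has a locally integrable pointwise Lipschitz constant. The same holds for solution maps of $C^2$ parametric programs under the Mangasarian–Fromovitz and strong second-order conditions. We deduce that almost every initial condition generates a single trajectory. Uniqueness for *every* initial condition is generic for two objectives. For three or more objectives, $n\ge3$ and any constant friction, it fails on an open set of smooth problems which contains strongly convex ones.

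## 1. Introduction

Let $f_1,\dots,f_q$ be differentiable functions on a real Hilbert space $\mathcal H$, and let $-s(u)$ be the element of minimal norm of $\operatorname{co}\{\nabla f_1(u),\dots,\nabla f_q(u)\}$. Attouch and Garrigos [3] introduced the Inertial Multi-Objective Gradient system
$$
{\rm (IMOG)}\qquad m\ddot u(t)+\gamma\dot u(t)=s(u(t)),
$$
with mass $m>0$ and friction $\gamma>0$. It is the continuous model for the steepest descent method of Fliege and Svaiter [13] with a momentum term.

For Lipschitz gradients, they proved that trajectories exist in finite dimension. For convex objectives and large friction, they proved that bounded trajectories converge weakly to weak Pareto points. They obtained uniqueness when the gradients stay linearly independent along the trajectory (distinct, if $q=2$), and left the general case open. Later work on acceleration, such as [21], uses modified systems. The uniqueness problem has two sides, which we review in turn.

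a) *Regularity of the field.* If the gradients are locally Lipschitz, then $s$ is locally $\frac12$-Hölder continuous [5]. This exponent is optimal, and $s$ can fail to be locally Lipschitz for polynomial objectives [22]. Lipschitz continuity is known under nondegeneracy assumptions on the gradients [4, 14].

This is an instance of a classical difficulty in parametric optimization. Under the Mangasarian–Fromovitz condition and a strong second-order condition, the solution of a smooth program depends continuously on the parameter (Kojima [16]). Robinson [20] showed that it satisfies a Lipschitz estimate at each fixed parameter, but need not be locally Lipschitz. Local Lipschitz continuity is recovered under a constant rank condition [19]. See [6, 18] for accounts of this theory. To our knowledge, no Sobolev estimate was known without a rank condition.

b) *Differential equations with a rough force.* The theory of DiPerna and Lions [11] selects a unique flow among those which compress volume by a bounded factor. For Newton's equation, this is known for $BV$ forces (Bouchut [7]) and for bounded $H^{3/4}$ forces (Champagnat and Jabin [10]). Such results do not exclude other trajectories from the same initial point. Indeed, for divergence-free $W^{1,p}$ fields with $p$ less than the dimension, uniqueness of trajectories can fail on a set of initial points of positive measure [8].

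Uniqueness for almost every initial point does follow from an estimate
$$
\|s(v)-s(u)\|\le \ell(u)\|v-u\|
$$
in which $\ell$ is integrable and depends on *one* of the two points only. We take this principle from Caravenna and Crippa [9] and Bruè, Colombo and De Lellis [8]. Such an estimate holds for $W^{1,p}$ fields when $p$ exceeds the dimension. We shall see that $s$ need not have this regularity, even for polynomial objectives.

Our starting point is that the *squared* increments of $s$ are controlled by the increments of a monotone map, when the objectives are of class $C^{2,1}$, that is, have locally Lipschitz Hessians. This is one derivative more than is assumed in [3].

In Section 2 we deduce that, in $\mathbb R^n$, $s$ belongs to $H^1_{\rm loc}$ and satisfies the above estimate with $\ell$ locally in weak $L^2$ (Corollary 2.4). We extend this to parametric programs (Theorem 2.6), and we show that neither the exponent $2$ nor the class $C^{2,1}$ can be improved.

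In Section 3 we prove, for $C^{2,1}$ objectives on $\mathbb R^n$, that almost every initial condition generates a unique trajectory (Theorem 3.1). This trajectory is differentiable with respect to the initial condition, and the momentum method approximates it at first order. The friction may depend on time, which includes the choice $\gamma(t)=\alpha/t$ proposed in [3].

In Section 4 we ask whether uniqueness for every initial condition is generic among smooth problems, a question recorded in a comment of the source file of [3]. For $n\ge3$ and constant friction, the answer is positive if and only if $q\le2$ (Corollary 4.4).

## 2. Regularity of the multi-objective steepest descent direction

Let $\mathcal S^q$ be the unit simplex, and set $a_\theta=\sum_i\theta_i\nabla f_i$ for $\theta\in\mathcal S^q$. By the characterization of projections, a point $p\in\operatorname{co}\{\nabla f_i(u)\}$ equals $-s(u)$ if and only if
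$$
\langle\nabla f_i(u)-p,\;p\rangle\ge0\qquad\text{for all } i. \tag{1}
$$
Expanding the square, we obtain
$$
\|a_\theta(u)+s(u)\|^2\le\|a_\theta(u)\|^2-\|s(u)\|^2\qquad\text{for all }\theta\in\mathcal S^q. \tag{2}
$$
We write $|E|$ for the Lebesgue measure of a set $E$. The letter $C$ denotes constants which may change from line to line.

### 2.1. A hidden monotonicity

**Definition 2.1.** Let $U\subset\mathcal H$ be open and let $Y$ be a Hilbert space. A map $\phi:U\to Y$ is *dominated*, with constants $K,R\geq 0$, if there is a map $\xi:U\to\mathcal H$ such that $\|\xi\|\le R$ and
$$
\|\phi(u)-\phi(v)\|^2\le K\|u-v\|^2+\langle\xi(u)-\xi(v),u-v\rangle\qquad\text{for all }u,v\in U. \tag{3}
$$

The map $\xi$ need not be continuous. By the Cauchy–Schwarz inequality, a dominated map is locally $\frac12$-Hölder continuous. We shall gain more by summing the last term of (3) by parts.

**Proposition 2.2.** *Let $U\subset\mathcal H$ be open and convex, and let the $f_i$ be of class $C^2$. Suppose that on $U$ we have $\|\nabla f_i\|\le M_1$ and $\|\nabla^2f_i\|\le M_2$, and that each $\nabla^2f_i$ is $M_3$-Lipschitz. Then $s$ is dominated on $U$, with*
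$$
K=4M_2^2+2M_1M_3,\qquad R=2M_1M_2 .
$$

*Proof.* Set $V_\theta=\|a_\theta\|^2$. Its gradient $2\sum_i\theta_i\nabla^2f_i\,a_\theta$ is bounded by $R$ and is $2\Lambda$-Lipschitz, where $\Lambda=M_2^2+M_1M_3$. For each $u$, choose $\theta(u)\in\mathcal S^q$ such that $a_{\theta(u)}(u)=-s(u)$, and put
$$
\xi(u)=-\nabla V_{\theta(u)}(u).
$$

Fix $u,v\in U$, and write $\theta=\theta(u)$ and $\eta=\theta(v)$. Since $a_\theta$ is $M_2$-Lipschitz, (2) gives
$$
\|s(u)-s(v)\|^2\le2\|a_\theta(v)+s(v)\|^2+2M_2^2\|u-v\|^2\le2\big(V_\theta(v)-V_\eta(v)\big)+2M_2^2\|u-v\|^2 .
$$
Average this inequality with the one obtained by exchanging $u$ and $v$:
$$
\|s(u)-s(v)\|^2\le\big[V_\theta(v)-V_\theta(u)\big]+\big[V_\eta(u)-V_\eta(v)\big]+2M_2^2\|u-v\|^2 .
$$
By Taylor's formula, the first bracket is at most $\langle\xi(u),u-v\rangle+\Lambda\|u-v\|^2$. The second is at most $-\langle\xi(v),u-v\rangle+\Lambda\|u-v\|^2$. This proves (3). ∎

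### 2.2. Sobolev estimates

**Theorem 2.3.** *Let $\phi:U\to Y$ be dominated with constants $K,R$.*

*(i) For every $C^2$ curve $c:[a,b]\to U$, we have $\phi\circ c\in H^1(a,b;Y)$ and*
$$
\int_a^b\Big\|\frac{d}{dt}\phi(c(t))\Big\|^2dt\le K\int_a^b\|\dot c\|^2dt+R\Big(2\sup\|\dot c\|+\int_a^b\|\ddot c\|\,dt\Big).
$$

*(ii) Suppose that $\mathcal H=\mathbb R^n$ and $Y=\mathbb R^d$. Then $\phi\in H^1_{\rm loc}(U)$, and $\phi$ is differentiable almost everywhere. For every compact $Q\subset U$, the function*
$$
\ell_Q(u)=\sup_{v\in Q\setminus\{u\}}\frac{\|\phi(v)-\phi(u)\|}{\|v-u\|}
$$
*satisfies $|\{u\in Q:\ell_Q(u)>t\}|\le C/t^2$ for all $t>0$. In particular, $\ell_Q\in L^1(Q)$.*

*Proof.* (i) Let $h=(b-a)/N$, $c_k=c(a+kh)$ and $v_k=(c_{k+1}-c_k)/h$. By (3),
$$
\sum_{k=0}^{N-1}\frac{\|\phi(c_{k+1})-\phi(c_k)\|^2}{h}\le K\sum_{k=0}^{N-1} h\|v_k\|^2+\sum_{k=0}^{N-1}\langle\xi(c_{k+1})-\xi(c_k),v_k\rangle .
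$$
The first term on the right is at most $K\int\|\dot c\|^2$. After summation by parts, the second is at most
$$
R\Big(\|v_0\|+\|v_{N-1}\|+\sum_{k=1}^{N-1}\|v_k-v_{k-1}\|\Big)\le R\Big(2\sup\|\dot c\|+\int_a^b\|\ddot c\|\,dt\Big).
$$
The left side is the Dirichlet energy of the piecewise affine interpolant of $\phi\circ c$. These interpolants converge uniformly to $\phi\circ c$, and we conclude by weak lower semicontinuity.

(ii) Put $\zeta(u)=Ku+\xi(u)$. Then (3) reads
$$
\|\phi(v)-\phi(u)\|^2\le\langle\zeta(v)-\zeta(u),v-u\rangle. \tag{4}
$$
Thus $\zeta$ is monotone and locally bounded. It is measurable by Lemma A.1. For a nonnegative $\chi\in C_c^\infty(U)$ and a small vector $e$, (4) gives
$$
\int\chi(u)\|\phi(u+e)-\phi(u)\|^2du\le\int\big(\chi(u-e)-\chi(u)\big)\langle\zeta(u),e\rangle\,du\le C\|e\|^2 .
$$
Hence $\phi\in H^1_{\rm loc}(U)$, by the difference quotient criterion.

We now estimate $\ell_Q$. Each component $\zeta_j$ is nondecreasing in $u_j$, so $\mu=\operatorname{div}\zeta$ is a nonnegative Radon measure on $U$. Let $B(c,r)$ be a ball with closure in $U$. For any constant vector $b$, an integration by parts gives
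$$
\int_{B(c,r)}\langle\zeta(x)-b,x-c\rangle\,dx=\frac12\int\big(r^2-\|x-c\|^2\big)_+\,d\mu(x)\le\frac{r^2}{2}\mu(B(c,r)). \tag{5}
$$

Choose $r_0>0$ such that the closed $3r_0$-neighbourhood $Q'$ of $Q$ lies in $U$. Take $u,v\in Q$ with $0<r=\|v-u\|\le r_0$, and set $c=2v-u$. Since $c-v=v-u$, monotonicity yields
$$
|B(c,r)|\,\langle\zeta(v)-\zeta(u),v-u\rangle=\int_{B(c,r)}\langle\zeta(v)-\zeta(u),x-v\rangle\,dx\le\int_{B(c,r)}\langle\zeta(x)-\zeta(u),x-v\rangle\,dx .
$$
Split $x-v=\frac12(x-u)+\frac12(x-c)$. The integrand coming from the first half is nonnegative, so we may enlarge its domain to $B(u,3r)$. Applying (5) to both halves, we bound the right side by $\frac52r^2\mu(B(u,3r))$.

Let $M\mu$ be the maximal function of the restriction of $\mu$ to $Q'$. We use (4) and the last bound when $\|v-u\|\le r_0$, and the boundedness of $\phi$ on $Q$ otherwise. This gives
$$
\ell_Q(u)^2\le C\big(1+M\mu(u)\big)\qquad\text{for all }u\in Q.
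$$
The weak $L^2$ estimate follows from Lemma A.2, and the differentiability from Lemma A.3. ∎

Applying Proposition 2.2 on balls, we obtain our first main result.

**Corollary 2.4.** *If $f_1,\dots,f_q$ are of class $C^{2,1}$ on $\mathbb R^n$, then $s\in H^1_{\rm loc}(\mathbb R^n)$. For every closed ball $Q$, there is a function $\ell_Q$ in weak $L^2(Q)$ such that*
$$
\|s(v)-s(u)\|\le\ell_Q(u)\|v-u\|\qquad\text{for all distinct }u,v\in Q .
$$

**Remark 2.5.** The constants in Proposition 2.2 and Theorem 2.3(i) depend neither on $q$ nor on the dimension. In any Hilbert space, under the assumptions of Proposition 2.2, a trajectory of (IMOG) lying in $U$ therefore has a locally square integrable third derivative.

### 2.3. Parametric programs

Domination is a general feature of solution maps. For $p\in\mathbb R^n$, consider the problem
$$
\min_{x\in\mathbb R^d}f(x,p)\quad\text{subject to}\quad G(x,p)\in\mathcal C,
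$$
where $f$ and $G$ are of class $C^2$, and $\mathcal C\subset\mathbb R^k$ is closed and convex. Set $L_\lambda=f+\langle\lambda,G\rangle$. We call $\lambda$ a *multiplier* at $(x,p)$ if $G(x,p)\in\mathcal C$, $\lambda$ is normal to $\mathcal C$ at $G(x,p)$, and $\nabla_xL_\lambda(x,p)=0$.

**Theorem 2.6.** *Let $x(\cdot)$ be defined near $\bar p$ and continuous at $\bar p$, and put $\bar z=(x(\bar p),\bar p)$. Suppose that there is a bounded selection $\lambda(p)$ of multipliers at $(x(p),p)$. Assume one of the following conditions.*

*(a) For every multiplier $\lambda$ at $\bar z$, the matrix $\nabla^2_{xx}L_\lambda(\bar z)$ is positive definite.*

*(b) The constraints are finitely many equalities $G_i=0$ and inequalities $G_i\le0$. For every multiplier $\lambda$ at $\bar z$, the matrix $\nabla^2_{xx}L_\lambda(\bar z)$ is positive definite on the subspace orthogonal to the vectors $\nabla_xG_i(\bar z)$, where $i$ runs over the equalities and over the inequalities with $\lambda_i>0$.*

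*Then $x(\cdot)$ is dominated near $\bar p$, and so satisfies there all the conclusions of Theorem 2.3.*

*Proof.* Put $\xi(p)=\nabla_pL_{\lambda(p)}(x(p),p)$. For two parameters $p,p'$, write $z=(x(p),p)$, $z'=(x(p'),p')$, $\lambda=\lambda(p)$ and $\lambda'=\lambda(p')$. Denote increments from $p$ to $p'$ by $\Delta$.

Add the Taylor expansions of $L_\lambda(z')-L_\lambda(z)$ at $z$ and of $L_{\lambda'}(z)-L_{\lambda'}(z')$ at $z'$. As $p,p'\to\bar p$, this gives
$$
\langle\Delta\xi,\Delta p\rangle=E+\big\langle\nabla^2L_{(\lambda+\lambda')/2}(\bar z)\Delta z,\Delta z\big\rangle+o(\|\Delta z\|^2). \tag{6}
$$
Here $E=\langle\lambda'-\lambda,G(z')-G(z)\rangle$, which is nonnegative by monotonicity of the normal cone.

It suffices to find an integer $j$ such that
$$
\tfrac1j\|\Delta x\|^2\le\langle\Delta\xi,\Delta p\rangle+j\|\Delta p\|^2\qquad\text{for all }p,p'\in B(\bar p,1/j).
$$
Suppose that for each large $j$ some pair violates this inequality. By (6), these pairs satisfy
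$$
E+(j-C)\|\Delta p\|^2<(C+1)\|\Delta x\|^2 .
$$
Hence $\Delta x\neq0$, $\Delta p=o(\|\Delta x\|)$ and $E=O(\|\Delta x\|^2)$. Along a subsequence, $\Delta x/\|\Delta x\|$ tends to a unit vector $e$, while $\lambda$ and $\lambda'$ tend to multipliers at $\bar z$. The midpoint $\bar\lambda$ of these two limits is again a multiplier, and (6) gives
$$
\langle\nabla^2_{xx}L_{\bar\lambda}(\bar z)e,e\rangle\le0 .
$$
This contradicts (a).

In case (b), complementarity gives $E=\sum_i\big(\lambda_i|G_i(z')|+\lambda_i'|G_i(z)|\big)$, the sum being over the inequalities. Suppose that $\bar\lambda_i>0$ for an inequality. Then one of $\lambda_i,\lambda_i'$ stays away from zero. So one of $G_i(z),G_i(z')$ vanishes, and the other is $O(\|\Delta x\|^2)$. Dividing their difference by $\|\Delta x\|$, we get $\langle\nabla_xG_i(\bar z),e\rangle=0$. The same relation holds for the equalities, and this contradicts (b). ∎

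**Remark 2.7.** At a stationary point satisfying (b) and the Mangasarian–Fromovitz condition, a locally unique continuous solution map with bounded multipliers exists by [16]. Theorem 2.6 thus applies to it, and in particular to Robinson's non-Lipschitz example [20]. Case (a) covers convex conic programs, including semidefinite ones, with a strongly convex objective and a Slater point. In all these situations, the solution has finite length along every compact $C^2$ path of parameters near $\bar p$.

### 2.4. Examples

We show that Corollary 2.4 is sharp in two respects. On $\mathbb R^3$, with coordinates $(x,y,z)$ and basis $e_x,e_y,e_z$, take
$$
f_1=-x-2z,\qquad f_2=-x+2z+g,\qquad f_3=-x+2z-g .
$$
The convex hull of the gradients is
$$
\{-e_x+be_z+a\nabla g:\ |b|\le2,\ 4|a|\le b+2\}.
$$
Consider a point where $|g_z|\le1$, $g_y\ne0$ and $4|g_x|\le g_y^2$. The unconstrained minimizer of the norm is given by $a=g_x/(g_x^2+g_y^2)$ and $b=-ag_z$, and it is admissible. At such a point,
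$$
\langle s,e_y\rangle=-\frac{g_xg_y}{g_x^2+g_y^2}. \tag{7}
$$

**Example 2.8.** Let $g=xz+y^{k+1}/(k+1)$. On the region $|x|<1$, $0<y<1$, $4|z|<y^{2k}$, formula (7) gives $|\partial_z\langle s,e_y\rangle|\ge\frac12y^{-k}$. So $s\notin W^{1,p}_{\rm loc}$ for $p\ge2+1/k$. Thus no exponent $p>2$ is valid for all polynomial objectives.

**Example 2.9.** Let $k\ge4$ and $g=yz^k+\frac14z^{3k+1}\sin(x/z^{k+1})$, extended by zero on $\{z=0\}$. Locally, the second derivatives of the last term are $O(|z|^{k-3})$, and its third derivatives are $O(|z|^{-5})$. Hence $g$ is of class $C^{2,\nu}$ with $\nu=(k-3)/(k+2)$.

Formula (7) applies near the origin for $z\ne0$. As a function of $x$, $\langle s,e_y\rangle$ oscillates with amplitude of order $|z|^k$ and period $2\pi|z|^{k+1}$. Its variation on a fixed interval is of order $1/|z|$, which is not integrable in $z$. Since $k$ is arbitrary, for every $\nu<1$ there are $C^{2,\nu}$ objectives with $s\notin BV_{\rm loc}$.

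## 3. Uniqueness of trajectories for almost every initial condition

From now on, $\mathcal H=\mathbb R^n$. In this section, the friction is any locally Lipschitz function $\gamma:[t_0,+\infty[\to[0,+\infty[$. We consider the Cauchy problem
$$
m\ddot u+\gamma(t)\dot u=s(u),\qquad u(t_0)=u_0,\quad\dot u(t_0)=v_0. \tag{8}
$$
We also consider the momentum method with step $\tau>0$, started at $(u_0,v_0)$, where $t_k=t_0+k\tau$:
$$
m\frac{v_{k+1}-v_k}{\tau}+\gamma(t_k)v_{k+1}=s(u_k),\qquad u_{k+1}=u_k+\tau v_{k+1}. \tag{9}
$$

Inertia plays an essential role here. In phase space, the divergence of the vector field of (8) equals $-n\gamma(t)/m$, whatever the field $s$. Trajectories therefore cannot concentrate on the small set where $\ell_Q$ is large.

**Theorem 3.1.** *Let $f_1,\dots,f_q$ be of class $C^{2,1}$ on $\mathbb R^n$. For almost every $(u_0,v_0)\in\mathbb R^{2n}$, problem (8) has exactly one maximal solution $u:[t_0,T^*[\to\mathbb R^n$. Moreover, for these data and every $T<T^*$:*

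*(i) The derivative $Ds(u(t))$ exists for almost every $t$, and is integrable on $[t_0,T]$.*

*(ii) For small $e\in\mathbb R^{2n}$, every maximal solution $\tilde u$ issued from $(u_0,v_0)+e$ is defined on $[t_0,T]$ and satisfies*
$$
\|\tilde u-u-w_e\|_{C^1([t_0,T])}=o(\|e\|).
$$
*Here $w_e$ solves $m\ddot w+\gamma(t)\dot w=Ds(u(t))w$ with $(w,\dot w)(t_0)=e$.*

*(iii) The iterates of (9) satisfy $\max_{t_k\le T}\big(\|u_k-u(t_k)\|+\|v_k-\dot u(t_k)\|\big)=O(\tau)$ as $\tau\to0$.*

*Proof.* Fix $T>t_0$ and an integer $N$. We first replace $s$ by $F=\chi s$, where $\chi\in C_c^\infty(\mathbb R^n)$ equals $1$ on $B(0,N)$.

*Step 1: a majorant.* The function
$$
x\mapsto\sup_{h\ne0}\frac{\|F(x+h)-F(x)\|}{\|h\|}
$$
is lower semicontinuous. It is locally integrable, since on any closed ball $Q$ containing the support of $\chi$ it is at most $C(1+\ell_Q)$. Choose open sets $O_j$ with $|O_j|\le2^{-j}$, each containing the null set where $F$ is not differentiable. Adding $\sum_j\mathbf 1_{O_j}$, we obtain a lower semicontinuous function $\ell\in L^1_{\rm loc}$ with the following property: if $\ell(x)<\infty$, then $F$ is differentiable at $x$ and
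$$
\|F(x')-F(x)\|\le\ell(x)\|x'-x\|\qquad\text{for all }x'\in\mathbb R^n. \tag{10}
$$

*Step 2: one good trajectory.* Let $F_j$ be mollifications of $F$, converging uniformly to $F$. Let $u^j(t,z)$ solve the equation with force $F_j$ and initial condition $z\in\mathbb R^{2n}$. For $z$ in a ball $B$ and $t\le T$, both $u^j$ and $\dot u^j$ stay in a ball $B'\subset\mathbb R^n$ independent of $j$.

By Liouville's formula, the diffeomorphism $z\mapsto(u^j,\dot u^j)(t,z)$ has Jacobian $\exp(-\frac nm\int_{t_0}^t\gamma)$. Hence
$$
\int_B\int_{t_0}^T\ell(u^j(t,z))\,dt\,dz\le C\,|B'|\int_{B'}\ell,
$$
with $C$ independent of $j$. By Fatou's lemma, $\liminf_j\int_{t_0}^T\ell(u^j(t,z))\,dt$ is finite for almost every $z$.

Fix such a $z$ and a subsequence realizing this lower limit. By Ascoli's theorem, a further subsequence converges in $C^1$ to a solution $u$ of the equation with force $F$. Lower semicontinuity and Fatou's lemma give
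$$
\int_{t_0}^T\ell(u(t))\,dt<\infty. \tag{11}
$$

*Step 3: comparison.* Let $\varepsilon\ge0$. On an interval $[t_0,T']\subset[t_0,T]$, consider a Lipschitz curve $(\tilde u,\tilde v)$ and a measurable curve $\hat u$ such that, almost everywhere,
$$
\|\dot{\tilde u}-\tilde v\|+\|m\dot{\tilde v}+\gamma\tilde v-F(\hat u)\|+\|\hat u-\tilde u\|\le\varepsilon .
$$
Set $D=\varepsilon+\|\tilde u-u\|+\|\tilde v-\dot u\|$. Inequality (10) at $x=u(t)$ gives $\dot D\le C(1+\ell(u(t)))D$. By (11) and Gronwall's lemma,
$$
D(t)\le C_z\,D(t_0). \tag{12}
$$
Taking $\varepsilon=0$, we see that $u$ is the only solution issued from $z$. We also see that every solution $\tilde u$ issued from $z+e$ satisfies $\|\tilde u-u\|_{C^1}\le C\|e\|$.

Item (i) for $F$ follows from (10) and (11). For (ii), observe that $\tilde u-u-w_e$ solves the linearized equation with zero initial data and source term
$$
F(\tilde u)-F(u)-DF(u)(\tilde u-u).
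$$
After division by $\|e\|$, this source is bounded by $C\ell(u(t))$. For almost every $t$ it tends to zero with $e$, uniformly in the choice of $\tilde u$. Dominated convergence and Gronwall's lemma give (ii).

For (iii), run (9) with $F$ in place of $s$. Since $F$ is bounded and $\gamma\ge0$, the $v_k$ are bounded, and the increments of $(u_k,v_k)$ are $O(\tau)$. Let $(\tilde u,\tilde v)$ be the piecewise affine interpolant, and let $\hat u=u_k$ on $[t_k,t_{k+1}[$. Then (12) applies with $\varepsilon=C\tau$.

*Step 4: removing the truncation.* Discard the null sets corresponding to all integers $N$ and $T>t_0$, and take one of the remaining initial conditions. A local solution of (8) exists by Peano's theorem. On a compact interval, any two solutions of (8) solve the same truncated equation for $N$ large, so they coincide.

Finally, let $T<T^*$, and take $N>1+\max_{[t_0,T]}\|u\|$. For small $e$ and $\tau$, (12) prevents the perturbed solutions and the iterates from leaving $B(0,N)$, where $F=s$. Hence (i)–(iii) hold for $s$. ∎

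**Remark 3.2.** If the gradients are globally Lipschitz, then $s$ has linear growth and $T^*=+\infty$, as in [3]. The proof uses only that $s$ is locally dominated. Theorem 3.1 therefore also holds for a force computed from the position by a program which satisfies the assumptions of Theorem 2.6 at every point.

## 4. Uniqueness of trajectories for every initial condition

In this section, $m$ and $\gamma$ are positive constants. We say that (IMOG) has the *uniqueness property* if every initial condition generates a single maximal forward trajectory. We set
$$
\beta=\frac1{24m}.
$$

### 4.1. Two objectives

**Proposition 4.1.** *Let $q=2$ and let $f_1,f_2$ be of class $C^2$. If all critical points of $f_1-f_2$ are nondegenerate, then (IMOG) has the uniqueness property.*

*Proof.* Write $f_1=f+g$ and $f_2=f-g$. Where $\nabla g\ne0$, we have $s=-\nabla f-\lambda\nabla g$, with $\lambda$ the projection on $[-1,1]$ of
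$$
\lambda_0=-\frac{\langle\nabla f,\nabla g\rangle}{\|\nabla g\|^2}.
$$
A direct computation gives
$$
\nabla\lambda_0=-\frac{\nabla^2g\,\nabla f+\nabla^2f\,\nabla g+2\lambda_0\nabla^2g\,\nabla g}{\|\nabla g\|^2}.
$$
Consider a segment which lies in a fixed bounded set and avoids the critical points of $g$. Since $\lambda$ is locally constant where $|\lambda_0|>1$, the field $s$ is Lipschitz on this segment, with constant at most
$$
C+\sup\frac{\|\nabla^2g\,\nabla f\|}{\|\nabla g\|}. \tag{13}
$$

It suffices to show that two solutions $u,\tilde u$ with the same data at $t=0$ agree on some interval $[0,\varepsilon]$. This is clear if $\nabla g(u(0))\ne0$. So we assume, after a translation, that $u(0)=0$ and $\nabla g(0)=0$. Then $A=\nabla^2g(0)$ is invertible. With $e=-\nabla f(0)$, we have $\|s(x)-e\|\le C\|x\|$ near the origin. The difference $w=\tilde u-u$ satisfies
$$
\|\dot w(t)\|\le\frac1m\int_0^t\|s(\tilde u(r))-s(u(r))\|\,dr. \tag{14}
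$$

Suppose first that $\dot u(0)\ne0$. Then $\|\nabla g\|\ge t/C$ on the segment $[u(t),\tilde u(t)]$, so (13) is $O(1/t)$. Let $N=\sup_{0<t\le\varepsilon}\|w(t)\|/t$, which is finite. By (14), $N\le C\varepsilon N$. Hence $N=0$ for small $\varepsilon$.

If $\dot u(0)=0$ and $e=0$, both solutions vanish identically, by Gronwall's lemma.

Suppose finally that $\dot u(0)=0$ and $e\ne0$. The points of $[u(t),\tilde u(t)]$ are of the form $\frac{t^2}{2m}e+o(t^2)$. At these points,
$$
\nabla g=\frac{t^2}{2m}\big(Ae+o(1)\big),\qquad\nabla^2g\,\nabla f=-Ae+o(1).
$$
So (13) is at most $3m/t^2$ for small $t$. Both forces equal $e+O(t^2)$, so $N=\sup_{0<t\le\varepsilon}\|w(t)\|/t^4$ is finite by (14). Using (14) again, we get $\|\dot w(t)\|\le Nt^3$. Hence $N\le N/4$, and $N=0$. ∎

Analyticity and strong convexity cannot replace the nondegeneracy assumption.

**Example 4.2.** On $\mathbb R^3$, with $u=(x,y,z)$, let
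$$
g=y(x-z^2)e^{-\|u\|^2},\qquad f_1=M\|u\|^2-x+g,\qquad f_2=M\|u\|^2-x-g .
$$
For $M$ large, $f_1$ and $f_2$ are analytic and strongly convex, with globally Lipschitz gradients. Let $u$ solve the single-objective equation
$$
m\ddot u+\gamma\dot u=-\nabla f_1(u),\qquad u(0)=0,\quad\dot u(0)=\sqrt{13\beta}\,e_z .
$$
We find successively
$$
x=12\beta t^2+O(t^3),\qquad g_y=-\beta t^2+O(t^3),\qquad y=2\beta^2t^4+O(t^5).
$$
Therefore
$$
\langle\nabla f_1,\nabla g\rangle=-y+g_y^2+O(t^5)=-\beta^2t^4+O(t^5).
$$
By (1), $s(u(t))=-\nabla f_1(u(t))$ for small $t\geq 0$, so $u$ solves (IMOG) for these times. The reflection $y\mapsto-y$ exchanges $f_1$ and $f_2$ and fixes the initial condition. It produces a second, distinct solution.

### 4.2. Three or more objectives

By Proposition 4.1, an arbitrarily small perturbation of Example 4.2 restores uniqueness. With a third objective, branching can persist. The reason is that three gradients can be collinear along a curve in a stable way.

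**Theorem 4.3.** *Let $n\ge3$, $q\ge3$ and $m,\gamma>0$. There exist $f_1,\dots,f_q\in C^\infty(\mathbb R^n)$, with $\frac14I\le\nabla^2f_i\le3I$, having the following property. For every family of $q$ functions of class $C^5$ which is sufficiently close to $(f_1,\dots,f_q)$ in the $C^5$ norm of the unit ball, (IMOG) has two distinct solutions with the same initial condition.*

The two solutions will follow two different edges of the triangle $\operatorname{co}\{\nabla f_1,\nabla f_2,\nabla f_3\}$, starting from a point where this triangle is flat.

*Proof. Step 1: the model.* Write $u=(x,y,z,\omega)$ with $\omega\in\mathbb R^{n-3}$. Let $\sigma(z)=13\beta z^2$, and let $\rho$ be the solution near $z=0$ of
$$
m(1-\gamma z/m)^2\rho''+\rho=1+\beta z^2/8,\qquad\rho(0)=\rho'(0)=0 .
$$
Thus $\rho(z)=12\beta z^2+O(z^3)$. Near the origin, define
$$
g=\tfrac12x^2+xy+\tfrac12\|\omega\|^2-x\rho(z)-y\sigma(z),
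$$
$$
f_1=\tfrac12\|u\|^2-x+z,\qquad f_2=\tfrac12\|u\|^2-x-z,\qquad f_3=f_2+g,
$$
and $f_i=\frac12\|u\|^2-2x$ for $i\ge4$.

The term $x\rho(z)+y\sigma(z)$ vanishes to third order at the origin. We multiply it by a cutoff $\chi(u/\varepsilon)$, with $\chi=1$ near $0$. It is then globally defined, and its Hessian is $O(\varepsilon)$. The eigenvalues of $\nabla^2f_3(0)$ lie in $[\frac{3-\sqrt5}2,\frac{3+\sqrt5}2]$, so the required Hessian bounds hold for small $\varepsilon$. The rest of the proof takes place near the origin, where the cutoff equals $1$.

*Step 2: two smooth systems.* This step applies to the model and to all nearby families. For $j=2,3$, let
$$
-s_j=(1-\theta_j)\nabla f_1+\theta_j\nabla f_j
$$
be the point of minimal norm on the line through $\nabla f_1$ and $\nabla f_j$. The functions $s_j$ and $\theta_j$ are of class $C^4$, and their values are close to $e_x$ and $\frac12$ respectively. Set
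$$
d=s_3-s_2,\qquad\varphi_2=-\langle\nabla f_3+s_2,s_2\rangle,\qquad\varphi_3=-\langle\nabla f_2+s_3,s_3\rangle .
$$
For $i\ge4$, the quantity $-\langle\nabla f_i+s_j,s_j\rangle$ is close to $1$. By (1), it follows that
$$
s=s_j\quad\text{wherever}\quad\varphi_j\ge0\qquad(j=2,3). \tag{15}
$$
Since $\langle\nabla f_1+s_j,s_j\rangle=0$, we have $\langle d,s_2\rangle=\theta_3\varphi_2$ and $-\langle d,s_3\rangle=\theta_2\varphi_3$. Adding these identities gives
$$
\theta_3\varphi_2+\theta_2\varphi_3=-\|d\|^2. \tag{16}
$$
In particular, $\varphi_2$ and $\varphi_3$ are never both positive.

Let $u_2,u_3$ solve $m\ddot u_j+\gamma\dot u_j=s_j(u_j)$, with a common initial condition at $t=0$. By (15) and (16), it suffices to choose this condition so that
$$
\varphi_2(u_2(t))>0\quad\text{and}\quad\varphi_3(u_3(t))>0\qquad\text{for small }t>0. \tag{17}
$$

Let $\Sigma$ be the set where $\nabla f_1,\nabla f_2,\nabla f_3$ are collinear. With $a=\nabla f_1-\nabla f_2$ and $b=\nabla f_3-\nabla f_2$, it is defined by the $n-1$ nontrivial components of the equation
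$$
b-\frac{\langle b,e_z\rangle}{\langle a,e_z\rangle}\,a=0 .
$$
For the model, these are
$$
g_x=x+y-\rho(z)=0,\qquad g_y=x-\sigma(z)=0,\qquad\omega=0 .
$$
Their Jacobian with respect to $(x,y,\omega)$ is invertible. So, for every nearby family, $\Sigma$ is a $C^4$ curve parametrized by $z$, and it is $C^4$-close to the model curve. The functions $d,\varphi_2,\varphi_3$ vanish on $\Sigma$.

We take the initial position on $\Sigma$ and the initial velocity tangent to $\Sigma$. These data are described by two parameters,
$$
z_0=z(0),\qquad c=\dot z(0)+\gamma z_0/m,
$$
with $(z_0,c)$ near $(0,1)$. By tangency, the distance from $u_2(t)$ to $\Sigma$ is $O(t^2)$. Hence $d(u_2(t))=O(t^2)$, and
$$
\varphi_2(u_2(t))=A_2(z_0,c)\,t^2+A_3(z_0,c)\,t^3+O(t^4)
$$
for some $C^1$ functions $A_2,A_3$. The difference $w=u_3-u_2$ satisfies
$$
m\ddot w+\gamma\dot w=d(u_2)+O(\|w\|),\qquad w(0)=\dot w(0)=0, \tag{18}
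$$
so $w=O(t^4)$. Applying (16) at $u_3(t)$, we obtain
$$
A_2=A_3=0\quad\Longrightarrow\quad\varphi_2(u_2(t))=O(t^4)\ \text{ and }\ \varphi_3(u_3(t))=O(t^4). \tag{19}
$$

*Step 3: branching in the model.* Here $s_2=(1-x,-y,0,-\omega)$. Along $u_2$ we have $\omega=0$ and $\dot z=c-\gamma z/m$, and
$$
\varphi_2=-(1-x)g_x+yg_y. \tag{20}
$$
The function $\psi(t)=g_x(u_2(t))$ satisfies $\psi(0)=\dot\psi(0)=0$ and
$$
m\ddot\psi+\gamma\dot\psi+\psi=1-\rho(z)-m\rho''(z)(c-\gamma z/m)^2. \tag{21}
$$
When $c=1$, the right side of (21) equals $-\beta z^2/8$, by the choice of $\rho$.

Take $(z_0,c)=(0,1)$, that is, $u(0)=0$ and $\dot u(0)=e_z$. Along $u_2$ we then have $y=0$, $z=t+O(t^2)$ and $x=12\beta t^2+O(t^3)$. From (20) and (21),
$$
\varphi_2(u_2(t))=\tfrac14\beta^2t^4+O(t^5),\qquad\nabla g(u_2(t))=-\beta t^2e_y+O(t^3). \tag{22}
$$

The vector $s_3$ is a smooth function of $u$ and of $b=\nabla g(u)$. It equals $s_2(u)$ when $b=0$. For $u=0$ and $b=he_y$, it equals $e_x-\frac h2e_y+O(h^2)$. Therefore
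$$
d(u_2(t))=\tfrac12\beta t^2e_y+O(t^3),
$$
and (18) gives $w=\beta^2t^4e_y+O(t^5)$. Since $\partial_y\varphi_2(0)=-1$, we get $\varphi_2(u_3(t))=-\frac34\beta^2t^4+O(t^5)$. Using (16) and $\theta_j(0)=\frac12$, we conclude that
$$
\varphi_3(u_3(t))=\tfrac14\beta^2t^4+O(t^5). \tag{23}
$$
Thus (17) holds for the model.

*Step 4: persistence.* We check that, for the model, $(0,1)$ is a nondegenerate zero of $(A_2,A_3)$.

For $z_0=0$, (20) and (21) give $A_2(0,c)=(c^2-1)/(2m)$.

For $c=1$, we compute up to errors $O(z_0^2)$. By (21), the coefficients of $t^2$ and $t^3$ in $\psi$ are $0$ and $-\beta^2z_0$. On $\Sigma$ we have $y=\rho(z)-\sigma(z)$, so $y(0)=0$ and $\dot y(0)=-2\beta z_0$ to this order. The expansion of $g_y(u_2(t))$ starts with $(-\beta+O(z_0))t^2$. Then (20) gives
$$
A_2(z_0,1)=O(z_0^2),\qquad A_3(z_0,1)=3\beta^2z_0+O(z_0^2).
$$
So the Jacobian determinant of $(A_2,A_3)$ with respect to $(z_0,c)$ equals $-3\beta^2/m$ at $(0,1)$, and is nonzero.

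A $C^5$-small perturbation of the objectives produces a $C^1$-small perturbation of $(A_2,A_3)$. The perturbed map therefore still has a zero close to $(0,1)$, and (19) holds for the corresponding initial condition. The fourth derivatives of $\varphi_j(u_j(t))$ at $t=0$ depend continuously on the initial condition and on the objectives in the $C^5$ norm. By (22) and (23), they remain positive. This proves (17). ∎

The gradients of the model are $3$-Lipschitz, whatever $m$ and $\gamma$. So the friction condition $\gamma^2>mL$ of [3], where $L$ is a Lipschitz constant of the gradients, does not prevent branching.

We equip $C^\infty(\mathbb R^n;\mathbb R^q)$ with the topology of locally uniform convergence of all derivatives.

**Corollary 4.4.** *Let $n\ge3$ and $m,\gamma>0$. The families for which (IMOG) has the uniqueness property form a residual subset of $C^\infty(\mathbb R^n;\mathbb R^q)$ if $q\le2$. They are not dense if $q\ge3$.*

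*Proof.* The case $q=1$ is the Cauchy–Lipschitz theorem. For $q=2$, use Proposition 4.1 and the fact that functions with only nondegenerate critical points form a residual set [15]. For $q\ge3$, use Theorem 4.3. ∎

## 5. Conclusion

Trajectories of (IMOG) are not unique in general. With at least three objectives and three variables, this persists under small smooth perturbations of a strongly convex problem. Nevertheless, for all $C^{2,1}$ objectives on $\mathbb R^n$, almost every initial condition generates a unique trajectory, which is stable and is approximated at first order by the momentum method. This rests on inequality (3), which also gives $H^1$ regularity for solution maps of parametric programs without any rank condition.

We have not treated almost everywhere uniqueness of trajectories for objectives with merely Lipschitz gradients. Example 2.9 shows that it would require a different argument. We also leave open the Hausdorff dimension of the exceptional set in Theorem 3.1, and generic uniqueness for $n=2$ and $q\ge3$.

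## Appendix A

We state the three classical results used in the proof of Theorem 2.3.

**Lemma A.1** (see [1]). *A monotone map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ is continuous almost everywhere. In particular, it is Lebesgue measurable.*

**Lemma A.2** (Hardy–Littlewood, see [2, 17]). *Let $\mu$ be a finite nonnegative Borel measure on $\mathbb R^n$, and let $M\mu(u)=\sup_{r>0}\mu(B(u,r))/|B(u,r)|$. Then $|\{M\mu>t\}|\le C_n\,\mu(\mathbb R^n)/t$ for all $t>0$.*

**Lemma A.3** (Stepanov, see [12, 3.1.9]). *A map $\phi$ from an open subset of $\mathbb R^n$ to $\mathbb R^d$ is differentiable at almost every point $u$ at which $\limsup_{v\to u}\|\phi(v)-\phi(u)\|/\|v-u\|$ is finite.*
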